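# Second-Order Pareto Optimality in the Survival Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the survival bandit problem (S-MAB), an agent collects rewards from $K$ arms and is stopped when its budget runs out. For rewards in $\{-1,0,1\}$, Riou, Honda and Sugiyama gave a policy with expected reward $(1-p)\mu^*T+o(T)$, where $p$ is an explicit probability of ruin and $\mu^*$ is the largest mean. They showed that the linear term is Pareto-optimal. We extend their theorem to the next order. We give a policy which is ruined with probability at most $p+O(1/T)$ and earns at least $(1-p)\mu^*T-(C(F)+o(1))\log T$ on every instance $F$, with an explicit $C(F)$. On instances without an arm of mean zero, this expansion is exact and Pareto-optimal: a policy that lowers the coefficient of $\log T$ on one instance raises it on another. The constant combines the Burnetas–Katehakis constant with a new term, governed by the Kelly growth rates of the arms, which can be arbitrarily larger. By contrast, we show that the remainder of the earlier policy is not $O(T^{1-\epsilon})$ on all instances for any $\epsilon>0$. Our guarantees hold for every budget and for rewards in $\{-1,0,\dots,m\}$.

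## 1. Introduction

Suppose that a fund tries several trading strategies and must close if it loses its capital. An early run of losses may lead it to suspend a strategy which is in fact the best one. Reopening that strategy too soon endangers the fund, and never reopening it forfeits a fixed fraction of the future income. The same question arises in a clinical trial when a treatment is suspended after a few adverse outcomes. How long should one wait, and what does the wait cost?

The S-MAB, posed by Perotto et al. (2019), models such situations. It is a multi-armed bandit problem (MAB) with horizon $T$, in which play ends when the cumulative reward reaches $-B$. Riou et al. (2024) proved that no policy is best on all instances, even at the linear scale. Their main theorem states that, for rewards in $\{-1,0,1\}$, their policy EXPLOIT-UCB-DOUBLE earns $(1-p)\mu^*T+o(T)$ and is Pareto-optimal at that scale. Here $p$ is the probability of ruin when each arm is confined to a fixed share of the budget.

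This is the analogue of sublinear regret in the MAB. It does not distinguish a loss of $\log T$ from a loss of $T^{0.99}$, and we will see that the latter does occur. We prove the analogue of the Lai–Robbins theorem. When no arm has mean zero, a new policy, KL-UCB-CREDIT, earns
$$(1-p)\mu^*T-C(F)\log T+o(\log T),$$
and no policy improves on this by a multiple of $\log T$ on one instance without losing a multiple of $\log T$ on another (Theorem 9). The competitors may know $T$ and may have any probability of ruin. The theorem also contains the earlier optimality result at the linear scale.

## 2. Review of the Literature

The closest work is Riou et al. (2024). We take from it the formal model, the Pareto criterion, the budget shares, the survival regret, and the idea of releasing more budget as play goes well. Their lower bound compares arms of negative mean with exponentially tilted arms, by means of large deviations in $B$ and subadditivity. Our Theorem 4 makes this comparison through an exact identity, which resolves probabilities of order $1/T$.

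Other work on the S-MAB is preliminary or mainly empirical (Perotto et al., 2021; Manome et al., 2023; Veroutis and Godin, 2024). Solvency games concern the minimization of ruin when the distributions are known (Berger et al., 2008; Guilmant et al., 2026). To our knowledge, none of these works identifies a second-order term.

For the MAB, the optimal coefficient of $\log T$ is due to Lai and Robbins (1985) and Burnetas and Katehakis (1996). We use their change of measure, and an index of the KL-UCB type (Burnetas and Katehakis, 1996; Cappé et al., 2013). Their lower bounds rely on the regret being a sum of nonnegative terms. The survival regret contains a term of either sign, which has to be controlled first.

Our policy also uses a sequential test by betting (Ville, 1939; Waudby-Smith and Ramdas, 2024; Orabona and Jun, 2024), built from universal portfolios (Cover, 1991; Cover and Ordentlich, 1996). Products of mixture martingales over the arms appear in Kaufmann and Koolen (2021). The duality between the growth rate of Kelly (1956) and a minimal divergence is found in Honda and Takemura (2010). Kaufmann et al. (2018) and Sandoval et al. (2026) test whether some arm lies beyond a threshold, and Yang et al. (2024) minimize the regret of best-arm identification. In those works the test is the goal. Here we prove that every good policy must implicitly pass such a test.

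## 3. Problem Setup and Definitions

Fix integers $K\ge2$, $B\ge1$ and $m\ge1$. Let $\mathcal X=\{-1,0,\dots,m\}$, and let $\mathcal F$ be the set of distributions on $\mathcal X$ with positive mass at $-1$. The case $m=1$ is the setting of the main theorem of Riou et al. (2024).

We write $\mu(P)$ for the mean of $P$. For $F\in\mathcal F^K$, let $\mu_k=\mu(F_k)$, $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. We call $F$ an *instance* if $\mu^*>0$, and a *losing tuple* if $\mu^*<0$. An instance is *regular* if no mean is zero. It is *simple* if it is regular and exactly one mean is positive.

The $n$-th pull of arm $k$ returns $Y_{k,n}\sim F_k$, and all these variables are independent. Let $s_k(n)$ and $\hat F_{k,n}$ be the sum and the empirical distribution of $Y_{k,1},\dots,Y_{k,n}$. Let $\mathcal H_t$ be generated by an independent random seed and the first $t$ rounds. A policy chooses an $\mathcal H_t$-measurable arm $\pi_{t+1}$. Policies may depend on $T$, so asymptotic statements refer to a sequence of policies indexed by $T$.

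Let $N_k(t)$ be the number of pulls of arm $k$ in the first $t$ rounds, and let $S_k(t)=s_k(N_k(t))$. The time of ruin and the last round played are
$$\tau=\inf\Big\{t\le T: B+\sum_kS_k(t)=0\Big\},\qquad \nu=\tau\wedge T,$$
with $\inf\emptyset=\infty$. The expected reward is
$$\mathrm{Rew}_T(\pi,F)=\mathbb E_F\sum_kS_k(\nu)=\sum_k\mu_k\,\mathbb E_FN_k(\nu).$$

We assume $T\ge3$. The letters $c,c'$ denote positive constants that may change from line to line. They may depend on the distributions and the fixed parameters, but not on $T$.

### 3.1 Definition of the Shares and of the Overdraft

Fix integer *shares* $b_1,\dots,b_K\ge0$ with sum $B$. Let
$$\tau_k=\inf\{n\ge0:s_k(n)=-b_k\},\qquad \mathcal A=\{k:\tau_k=\infty\}.$$
Thus $\mathcal A$ is the random set of arms that would never use up their share. It does not depend on the policy or on $T$.

If $\mu_k>0$, let $\gamma_k$ be the positive root of $\mathbb E e^{-\gamma Y_{k,1}}=1$. Otherwise let $\gamma_k=0$. The *conjugate* tuple $\tilde F\in\mathcal F^K$ is given by $\tilde F_k(x)=e^{-\gamma_kx}F_k(x)$. This is the Lundberg conjugation of ruin theory (Asmussen and Albrecher, 2010). All means of $\tilde F$ are nonpositive, and $\tilde F$ is losing when $F$ is regular.

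Under $\tilde F$, each $\tau_k$ is almost surely finite, since a walk cannot skip a level downwards. A change of measure gives $P_F(\tau_k<\infty)=e^{-b_k\gamma_k}$. Hence
$$w_A:=P_F(\mathcal A=A)=\prod_{k\in A}(1-e^{-b_k\gamma_k})\prod_{k\notin A}e^{-b_k\gamma_k},\qquad p:=w_\emptyset .$$
For $m=1$ and nearly equal shares, $p$ is the quantity $p^{\rm EX}$ of Riou et al. (2024).

**Definition 1.** Let $\sigma$ be the first $t<\nu$ such that $b_{\pi_{t+1}}+S_{\pi_{t+1}}(t)=0$, and let $\sigma=\nu$ if there is none. The *overdraft* is the event $O=\{\sigma<\nu\}$.

In words, an overdraft is a pull of an arm that has used up its share. The time $\sigma$ is a stopping time, and $N_k(\sigma)\le\tau_k$ for all $k$. Since the shares sum to $B$,
$$\text{on } O^c\cap\{\tau\le T\},\qquad \mathcal A=\emptyset\ \text{ and }\ \tau=\sum_k\tau_k. \tag{1}$$
Let $\mathcal E$ be the $\sigma$-field generated by the seed and the $K$ segments $(Y_{k,n})_{n\le\tau_k}$. The set $\mathcal A$, the event $O$ and the counts $N_k(\sigma)$ are $\mathcal E$-measurable.

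### 3.2 Definition of the Objective

We use the *survival regret*, which Riou et al. (2024) introduced for their experiments:
$$\mathrm{SReg}_T(\pi,F)=(1-p)\mu^*T-\mathrm{Rew}_T(\pi,F).$$
We omit arguments when they are clear. The survival regret splits as
$$\mathrm{SReg}_T=\mu^*D_T+R_T,\qquad D_T=\mathbb E_F[T-\nu]-pT,\qquad R_T=\sum_k\Delta_k\mathbb E_FN_k(\nu)\ge0. \tag{2}$$
The term $D_T$ is the excess time lost to ruin, and it can be negative. We also write
$$\xi_T=\frac1{\log T}\sum_k\Delta_kN_k(\nu),\qquad\text{so that}\quad \mathbb E_F\xi_T=R_T/\log T.$$

**Definition 2.** A policy $\pi$ is *Pareto-optimal at scale $r_T$* over a class of instances if the following holds for every policy $\pi'$. If
$$\liminf_{T\to\infty}\frac{\mathrm{Rew}_T(\pi',F)-\mathrm{Rew}_T(\pi,F)}{r_T}\ge0$$
for all $F$ in the class, then this ratio tends to $0$ for all $F$ in the class.

For $r_T=T$, this is the criterion of Riou et al. (2024) whenever the ratios converge. The lower limit is needed when they do not, because $\pi'$ could copy $\pi$ for even $T$ and play a fixed arm for odd $T$.

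### 3.3 Definition of the Constant

For a distribution $P$ on $\mathcal X$ and $\theta<m$, let
$$\mathcal K(P,\theta)=\min_{G:\,\mu(G)\ge\theta}\mathrm{KL}(P\|G),\qquad g(P)=\max_{0\le\lambda\le1}\mathbb E_{X\sim P}\log(1+\lambda X),$$
where $G$ ranges over distributions on $\mathcal X$. The number $g_k=g(F_k)$ is the Kelly growth rate of arm $k$. It is positive if $\mu_k>0$ and zero otherwise.

**Definition 3.** Let $A\ne\emptyset$ satisfy $w_A>0$. Let $\theta_A$ be the unique $\theta\in(\max_{k\in A}\mu_k,\,m)$ such that
$$\sum_{k\in A}\frac{g_k}{\mathcal K(F_k,\theta)}=1. \tag{3}$$
Let $\theta_{A,k}=\min(\theta_A,\mu^*)$ for $k\in A$, and $\theta_{A,k}=\mu^*$ for $k\notin A$. We set $C_\emptyset=0$ and
$$C_A=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathcal K(F_k,\theta_{A,k})},\qquad C(F)=\sum_{A:\,w_A>0}w_AC_A=\mathbb E_F[C_{\mathcal A}].$$

The root of (3) exists and is unique by Lemma 15(a). It depends only on the arms in $A$. When $\theta_A\ge\mu^*$, and in particular when $A$ contains an optimal arm, $C_A$ is the Burnetas–Katehakis constant of the MAB.

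For example, if $K=2$ and $\mu_1>\mu_2>0$, then
$$C(F)=\frac{(1-p)\Delta_2}{\mathcal K(F_2,\mu_1)}+e^{-b_1\gamma_1}(1-e^{-b_2\gamma_2})\,\Delta_2\left(\frac1{g_2}-\frac1{\mathcal K(F_2,\mu_1)}\right)_+ .$$
Take rewards $\pm1$ and $b_2\ge1$, and let $\mu_2\downarrow0$. The first term stays bounded, while the second is asymptotic to $4b_2\mu_1e^{-b_1\gamma_1}/\mu_2$.

## 4. Strategy and Structure of the Paper

This section is informal, and no proof depends on it.

### 4.1 Strategy of the Paper

We first show that a small survival regret forces the probability of an overdraft to be at most about $1/T$ under every losing tuple. An overdraft therefore amounts to rejecting, at level $1/T$, the hypothesis that all arms lose money. On $\{\mathcal A=A\}$, only the arms of $A$ can supply the evidence, and a pull of arm $k$ supplies $g_k$. So the policy must wait until $\sum_{k\in A}g_kN_k\approx\log T$. If the best arm is outside $A$, these pulls are costly.

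The agent must divide them among the arms of $A$ without knowing $\mu^*$. KL-UCB keeps its indices at a common level $\theta$, which gives $N_k\approx\log T/\mathcal K(F_k,\theta)$. It therefore passes the test when $\theta$ has fallen to $\theta_A$.

This allocation cannot be improved uniformly. If an arm outside $A$ has mean exactly $\theta_A$, it is the only allocation that costs nothing beyond ordinary exploration. Before an overdraft the agent has too few samples to rule out such an arm.

### 4.2 Structure of the Paper

Section 5 gives the lower bounds, and Section 6 introduces the policy. Section 7 proves the main theorem and discusses its scope. Standard tools (Lemmas 14 and 15) are in Appendix A, and the remaining proofs are in Appendices B to D.

## 5. Study of the Probability of Overdraft

### 5.1 Main Results on the Probability of Overdraft

**Theorem 4.** *For every losing tuple $Q$, there are simple instances $F^1,\dots,F^K$ and a constant $c$ such that, for every horizon and every policy,*
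$$T\,P_Q(O)\le c\Big(1+\sum_{k=1}^K D_T(F^k)_+\Big).$$

By (2), $D_T\le\mathrm{SReg}_T/\mu^*$. So any policy that overdraws often under $Q$ has a large survival regret on one of $K$ fixed instances. In the other direction, $D_T$ cannot be very negative unless overdrafts are frequent.

**Lemma 5.** *For every instance $F$ and every policy,*
$$D_T(F)\ge\mathbb E_F[(T-\nu)\mathbf 1_{\mathcal A\ne\emptyset}]-T\,P_{\tilde F}(O)-\mathbb E_{\tilde F}\Big[T\wedge\sum_k\tau_k\Big].$$
*The last expectation is $o(T)$, and it is bounded if $F$ is regular.*

*Proof.* We have $\nu\le T\mathbf 1_O+T\wedge\sum_k\tau_k$, and the right side is $\mathcal E$-measurable. By Lemma 14(a),
$$\mathbb E_F[(T-\nu)\mathbf 1_{\mathcal A=\emptyset}]\ge pT-p\,\mathbb E_{\tilde F}\Big[T\mathbf 1_O+T\wedge\sum_k\tau_k\Big].$$
This gives the inequality. Each $\tau_k$ is almost surely finite under $\tilde F$. If $F$ is regular, Wald's identity gives $\mathbb E_{\tilde F}\tau_k=b_k/|\mu(\tilde F_k)|$. ∎

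### 5.2 Proof of Theorem 4

We may assume that each $Q_k$ gives positive mass to positive rewards. To see this, replace each $Q_k$ supported on $\{-1,0\}$ by the distribution obtained by moving a quarter of its mass at $-1$ to $1$. The new tuple $Q'$ is losing. Under $Q$, such an arm returns $-1$ at most $b_k$ times up to time $\sigma$. Hence $P_Q(O)\le(4/3)^BP_{Q'}(O)$.

Let $\eta_k>0$ solve $\sum_xe^{\eta_kx}Q_k(x)=1$. Let $F^k$ be $Q$ with arm $k$ replaced by $x\mapsto e^{\eta_kx}Q_k(x)$. This is a simple instance with conjugate $Q$ and with $p=e^{-\eta_kb_k}$. Its likelihood ratio with respect to $Q$ on $\mathcal H_\nu$ is $e^{\eta_kS_k(\nu)}$. With $u_k=b_k+S_k(\nu)$, we get
$$e^{\eta_kb_k}D_T(F^k)=\mathbb E_Q[(T-\nu)e^{\eta_ku_k}]-T.$$
If $\nu<T$, the agent is ruined, so $\sum_ku_k=0$. Dividing by $\eta_k$ and summing therefore gives
$$\sum_k\frac{e^{\eta_kb_k}}{\eta_k}D_T(F^k)=\mathbb E_Q[(T-\nu)\Phi]-\mathbb E_Q[\nu]\sum_k\frac1{\eta_k},\qquad \Phi=\sum_k\frac{e^{\eta_ku_k}-1-\eta_ku_k}{\eta_k}. \tag{4}$$
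Every summand of $\Phi$ is nonnegative. If some $u_k\le-1$, then
$$\Phi\ge\phi:=\min_k\frac{e^{-\eta_k}-1+\eta_k}{\eta_k}>0.$$
Also $-B\le\mathbb E_Q\sum_kS_k(\nu)\le-\delta\,\mathbb E_Q\nu$, where $\delta=\min_k|\mu(Q_k)|$. Thus $\mathbb E_Q\nu\le B/\delta$.

It remains to show that an overdraft leaves some $u_k\le-1$ with probability bounded below. Under $Q$, the process $e^{\eta_ks_k(n)}$ is a martingale, so $P_Q(\sup_ns_k(n)\ge1)\le e^{-\eta_k}$. Conditioning on the first step,
$$P_Q\big(s_k(n)\le-1\text{ for all }n\ge1\big)\ge\kappa:=\min_jQ_j(-1)(1-e^{-\eta_j})>0 .$$
Let $O'\subseteq O$ be the event that the rewards of arm $\pi_{\sigma+1}$ still unread at time $\sigma$ have all their partial sums at most $-1$. Given $\mathcal H_\sigma$, these rewards are i.i.d. from that arm. Hence $P_Q(O')\ge\kappa P_Q(O)$. On $O'$ we have $u_{\pi_{\sigma+1}}\le-1$, whatever the policy does later. Therefore
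$$\mathbb E_Q[(T-\nu)\Phi]\ge\phi\,\mathbb E_Q[(T-\nu)\mathbf 1_{O'}]\ge\phi\big(\kappa TP_Q(O)-B/\delta\big).$$
Substituting this in (4) proves the theorem. ∎

### 5.3 Lower Bounds on the Number of Pulls

Call a policy *uniformly good* if $(\mathrm{SReg}_T)_+=O(T^\alpha)$ for every $\alpha>0$ and every regular instance.

**Proposition 6.** *Consider a uniformly good policy, a regular instance $F$, a nonempty set $A$ with $w_A>0$, and $\epsilon\in(0,1)$. As $T\to\infty$:*

*(a) for each $k$ with $\Delta_k>0$,* $\ P_F\big(\mathcal A=A,\ N_k(\nu)\le(1-\epsilon)\log T/\mathcal K(F_k,\mu^*)\big)\to0$;

*(b)* $\ P_F\big(\mathcal A=A,\ O,\ \sum_{k\in A}g_kN_k(\sigma)\le(1-\epsilon)\log T\big)\to0$.

The proof is in Appendix B. Part (a) is the usual exploration constraint, and part (b) is the additional constraint caused by the risk of ruin.

## 6. The Policy KL-UCB-CREDIT

The policy runs KL-UCB on the arms that are within their share. It extends every share by a common *credit* once there is evidence that some arm has positive mean.

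Let $\ell(n)=\log T+(m+3)\log(n+1)$. The index of arm $k$ after $n$ pulls is $U_k(0)=m$ and
$$U_k(n)=\max\{\mu(G):n\,\mathrm{KL}(\hat F_{k,n}\|G)\le\ell(n)\},\qquad n\ge1.$$
The evidence $Z(t)$ and the credit $a(t)$ are defined by
$$Z_k(n)=\int_0^1\prod_{j=1}^n(1+\lambda Y_{k,j})\,d\lambda,\qquad Z(t)=\prod_kZ_k(N_k(t)),$$
$$a(t)=\Big\lfloor\sqrt{\big(\max_{s\le t}\log Z(s)-\log T\big)_+}\Big\rfloor .$$

> **Algorithm 1: KL-UCB-CREDIT, denoted by $\pi^*$.** For $t=0,\dots,T-1$, as long as the budget is positive:
> 1. declare arm $k$ *available* if $b_k+a(t)+S_k(t)>0$;
> 2. pull an available arm with the largest index $U_k(N_k(t))$, breaking ties by arm number.

Some arm is available whenever the budget is positive, and the arms of $\mathcal A$ are always available. The credit is nondecreasing and a pull loses at most $1$, so
$$b_k+a(t)+S_k(t)\ge0\quad\text{for all }k\text{ and }t\le\nu. \tag{5}$$
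Moreover $O\subseteq\{a(\nu)\ge1\}$.

### 6.1 Probability of Ruin

**Proposition 7.** *Let $F$ be any instance, and let $c_F=\sum_{d\ge1}\exp(Kd\max_k\gamma_k-d^2)$. Under $\pi^*$,*
$$P_F(\tau\le T,\ a(\nu)\ge1)\le\frac{c_F}T,\qquad P_F(\mathcal A=\emptyset,\ a(\nu)\ge1)\le\frac1T .$$
*In particular, $P_F(\tau\le T)\le p+c_F/T$.*

*Proof.* The process $Z(t)$ is the average, over $\lambda\in[0,1]^K$, of $\prod_k\prod_{j\le N_k(t)}(1+\lambda_kY_{k,j})$. Under $\tilde F$ all means are nonpositive, so $Z(t\wedge\nu)$ is a nonnegative supermartingale starting at $1$. Ville's inequality gives
$$P_{\tilde F}(a(\nu)\ge d)\le e^{-d^2}/T,\qquad d\ge1. \tag{6}$$
On $\{\tau\le T,\ a(\nu)=d\}$, the numbers $b_k+d+S_k(\nu)$ are nonnegative by (5), and they sum to $Kd$. So the likelihood ratio of $F$ to $\tilde F$, which is $\exp(\sum_k\gamma_kS_k(\nu))$, is at most $\exp(Kd\max_k\gamma_k)$ on this event. Multiplying by (6) and summing over $d$ gives the first bound.

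The event $\{a(\nu)\ge1\}$ belongs to $\mathcal E$, because no overdraft occurs while the credit is zero. The second bound thus follows from (6) and Lemma 14(a). The last claim follows from the first bound and (1). ∎

This explains the square root in the credit. A credit $d$ multiplies the risk by $e^{O(d)}$, and the factor $e^{-d^2}$ absorbs this on every instance without tuning.

### 6.2 Expected Cumulative Reward

**Proposition 8.** *For every instance $F$, regular or not,* $\ \limsup_{T\to\infty}\mathrm{SReg}_T(\pi^*,F)/\log T\le C(F)$.

The proof, in Appendix C, bounds the numbers of pulls along almost every reward sequence and then takes expectations by domination.

## 7. Pareto Optimality at the Logarithmic Scale

### 7.1 Main Result

**Theorem 9.** *Let $K\ge2$, $B\ge1$, $m\ge1$ and the shares be arbitrary.*

*(i) On every instance, KL-UCB-CREDIT satisfies $P_F(\tau\le T)\le p+O(1/T)$ and*
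$$\mathrm{Rew}_T(\pi^*,F)\ge(1-p)\mu^*T-C(F)\log T-o(\log T).$$

*(ii) If a policy satisfies $\limsup_T\mathrm{SReg}_T/\log T\le C(F)$ on every regular instance, then $\mathrm{SReg}_T/\log T\to C(F)$ on every regular instance. Consequently, on regular instances,*
$$\mathrm{Rew}_T(\pi^*,F)=(1-p)\mu^*T-C(F)\log T+o(\log T),$$
*and $\pi^*$ is Pareto-optimal at scale $\log T$ over these instances.*

*(iii) The policy $\pi^*$ is Pareto-optimal at scale $T$ over all instances.*

### 7.2 Proof of Theorem 9

Part (i) is Propositions 7 and 8. For part (ii), we must show that a competitor gathers its evidence in the same proportions as $\pi^*$. For a nonempty set $A\subsetneq\{1,\dots,K\}$, say that a policy has *property $H(A)$* if
$$P_F\Big(\mathcal A=A,\ O,\ N_k(\sigma)\le\frac{(1-\epsilon)\log T}{\mathcal K(F_k,\theta_A)}\Big)\to0 \tag{7}$$
for all regular $F$ with $w_A>0$, all $k\in A$ and all $\epsilon\in(0,1)$.

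**Lemma 10.** *Consider a uniformly good policy, a regular instance $F$ and a nonempty set $A$ with $w_A>0$. If $\theta_A\ge\mu^*$ or $H(A)$ holds, then $P_F(\mathcal A=A,\ \xi_T\le C_A-\epsilon)\to0$ for every $\epsilon>0$.*

*Proof.* If $\theta_A\ge\mu^*$, this follows from Proposition 6(a). Otherwise $A$ contains no optimal arm. On $\{\mathcal A=A\}\cap O$, combine Proposition 6(a) with (7). On $\{\mathcal A=A\}\cap O^c$, we have $\nu=T$ by (1), and optimal arms are pulled at most $\sum_{k\notin A}\tau_k$ times. This number is finite and does not depend on $T$. So on that event $\xi_T\ge c\,(T-\sum_{k\notin A}\tau_k)/\log T$, which tends to infinity. ∎

Now take a policy satisfying the hypothesis of (ii). It is uniformly good.

**Step 1: nothing is gained on the probability of ruin.** On a simple instance, a nonempty $A$ with $w_A>0$ consists of the optimal arm. Lemma 10 gives $R_T\ge(C(F)-o(1))\log T$. By (2) and the hypothesis,
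$$D_T(F)_+=o(\log T)\quad\text{for every simple }F. \tag{8}$$
By Theorem 4, $TP_Q(O)=o(\log T)$ for every losing $Q$. By Lemma 5 and (2),
$$R_T\le\mathrm{SReg}_T+o(\log T)\quad\text{on every regular instance.} \tag{9}$$
In particular, $\limsup_T\mathbb E_F\xi_T\le C(F)$ for every regular $F$.

**Step 2: $H(A)$ holds for every nonempty proper subset $A$.** We use induction on $|A|$. Assume $H(A')$ for all nonempty $A'\subsetneq A$, which is vacuous if $|A|=1$. Let $F$ be regular with $w_A>0$, and pick $i\notin A$. Define a regular instance $G$ as follows:

- $G_k=F_k$ for $k\in A$;
- $G_i$ has full support and mean $\theta_A$;
- every other arm has full support and negative mean.

The root $\theta_A$ is the same for $F$ and $G$. Arm $i$ is the only optimal arm of $G$, and $\mathcal A\subseteq A\cup\{i\}$ almost surely under $G$. In the rest of this step, $\xi_T$, $\Delta_k$ and $C_{A'}$ refer to $G$.

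Lemma 10 applies to every nonempty value $A'$ that $\mathcal A$ takes with positive probability. If $i\in A'$, then $\theta_{A'}>\mu^*(G)$. If $A'=A$, then $\theta_{A'}=\mu^*(G)$. If $A'\subsetneq A$, the induction hypothesis applies. So the bounded variables $(C_{\mathcal A}-\xi_T)_+$ tend to $0$ in probability, hence in mean. By Step 1, $\limsup_T\mathbb E_G[\xi_T-C_{\mathcal A}]\le0$. Together these give
$$\mathbb E_G|\xi_T-C_{\mathcal A}|\to0.$$

On $\{\mathcal A=A\}$ we have
$$\xi_T-C_{\mathcal A}=\sum_{j\ne i}\Delta_j\Big(\frac{N_j(\nu)}{\log T}-\frac1{\mathcal K(G_j,\theta_A)}\Big).$$
The negative part of each summand tends to $0$ in probability, by Proposition 6(a). Since the sum also tends to $0$, so does each summand. Thus, on $\{\mathcal A=A\}$ and for $j\in A$,
$$\frac{N_j(\sigma)}{\log T}\le\frac{1}{\mathcal K(F_j,\theta_A)}+o_P(1),$$
where $o_P(1)$ tends to $0$ in $P_G$-probability. By Proposition 6(b) and (3), on $\{\mathcal A=A\}\cap O$ and for $k\in A$,
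$$\frac{g_kN_k(\sigma)}{\log T}\ge1-\sum_{j\in A\setminus\{k\}}\frac{g_j}{\mathcal K(F_j,\theta_A)}-o_P(1)=\frac{g_k}{\mathcal K(F_k,\theta_A)}-o_P(1).$$
So the event in (7) has vanishing probability under $G$. This event belongs to $\mathcal E$, and Lemma 14(b) transfers the conclusion to $F$. This proves $H(A)$.

**Step 3: conclusion of (ii).** Lemma 10 now applies to every nonempty $A$ with $w_A>0$, since the set of all arms has $\theta_A>\mu^*$. Hence $\liminf_TR_T/\log T\ge C(F)$ for every regular $F$. By (9), the same holds for $\mathrm{SReg}_T$, which proves the first assertion.

By (i), this assertion applies to $\pi^*$. It also applies to any $\pi'$ satisfying the hypothesis of Definition 2 against $\pi^*$ with $r_T=\log T$. Their rewards therefore differ by $o(\log T)$.

**Proof of (iii).** Suppose that a policy satisfies $\limsup_T\mathrm{SReg}_T/T\le0$ on all instances. By Theorem 4, $P_Q(O)\to0$ for a losing $Q$ with full supports. By Lemma 14(b) with $A=\emptyset$, we get $P_{\tilde F}(O)\to0$ for every instance $F$. Lemma 5 and (2) then give $\mathrm{SReg}_T/T\to0$. This applies to $\pi^*$, and to any $\pi'$ satisfying the hypothesis of Definition 2 against $\pi^*$ with $r_T=T$. ∎

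### 7.3 Discussion

#### 7.3.1 Pareto optimality and instance-wise optimality

No finite constant is a lower bound for all policies with logarithmic survival regret. Indeed, play arm $k$ forever with probability $M\log T/T$, and follow $\pi^*$ otherwise. The survival regret remains at most $O(\log T)$ everywhere. On a simple instance with optimal arm $k$ and $b_k<B$, its coefficient tends to $-\infty$ as $M$ grows. Once such trades on the probability of ruin are excluded, $C(F)$ is optimal instance by instance for two arms.

**Corollary 11.** *Consider a uniformly good policy with $P_F(\tau\le T)\le p+o(\log T/T)$ on all simple instances. Then $\liminf_T\mathrm{SReg}_T/\log T\ge C(F)$ on every regular instance with at most one suboptimal arm of positive mean. For $K=2$, this covers all regular instances.*

*Proof.* The assumption gives (8), hence (9). A set with $w_A>0$ and $\theta_A<\mu^*$ is a singleton $\{k\}$. For a singleton, $\mathcal K(F_k,\theta_A)=g_k$, so $H(A)$ is Proposition 6(b). Apply Lemma 10. ∎

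#### 7.3.2 Comparison with EXPLOIT-UCB-DOUBLE

Theorem 9 cannot be obtained by a finer analysis of the earlier policy.

**Proposition 12.** *Let $m=1$, let $K$ divide $B$, and let $b_k=B/K$. For every $\epsilon\in(0,1)$, there is a simple instance on which EXPLOIT-UCB-DOUBLE with parameter $n=\lceil\log T\rceil$ satisfies $\limsup_T\mathrm{SReg}_T/T^{1-\epsilon}>0$.*

#### 7.3.3 Arms of mean zero

An arm of mean zero can take very long to use up its share. A policy can profit from this event at no cost elsewhere, so the restriction to regular instances in Theorem 9(ii) is necessary.

**Proposition 13.** *There is a policy $\pi'$ with $\mathrm{Rew}_T(\pi',F)-\mathrm{Rew}_T(\pi^*,F)\ge-O(1)$ on every instance. If some arm has $\mu_k=0$ and $b_k\ge1$, this difference is at least $cT/\log^2T$ for large $T$.*

Both propositions are proved in Appendix D.

## 8. Conclusion

We have extended the Pareto-optimality theorem for the S-MAB from the scale $T$ to the scale $\log T$, with an explicit constant. The constant accounts for two tasks: distinguishing the suboptimal arms from the best one, and establishing that some arm is profitable before an exhausted arm is reopened.

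Two questions remain open. We have exhibited a Pareto-optimal coefficient for each choice of shares, but we have not described all such coefficients. Our lower bound also uses the fact that ruin occurs without overshoot, so it does not cover arbitrary rewards in $[-1,1]$.

## Appendix A. General Classic Results

We prove these standard facts in the forms we use. Lemma 14(c) is the argument of Lai and Robbins (1985), and Lemma 15(c) is the bound of Cover and Ordentlich (1996).

**Lemma 14.** *Let $F,G\in\mathcal F^K$.*

*(a) If $\varphi\ge0$ is $\mathcal E$-measurable, then $\mathbb E_F[\varphi\mathbf 1_{\mathcal A=\emptyset}]=p\,\mathbb E_{\tilde F}\varphi$.*

*(b) Suppose that $G_k=F_k$ for $k\in A$ and that $G_k$ has full support for $k\notin A$. If $E_T\in\mathcal E$ and $P_G(E_T,\ \mathcal A=A)\to0$, then $P_F(E_T,\ \mathcal A=A)\to0$.*

*(c) Suppose that every $d_k=\mathrm{KL}(F_k\|G_k)$ is finite, and let $\epsilon\in(0,1)$. Let $\rho_T\le\nu$ be stopping times, and let $E_T\in\mathcal H_{\rho_T}$ satisfy $P_G(E_T)\le T^{-1+o(1)}$. If $\sum_kd_kN_k(\rho_T)\le(1-\epsilon)\log T$ on $E_T$, then $P_F(E_T)\to0$.*

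*Proof.* The seed and the $K$ segments are independent. On $\{\mathcal A=A\}$, the segments outside $A$ are finite. Suppose that $G_k=F_k$ on $A$ and $F_k\ll G_k$ elsewhere. Then the restriction of $P_F$ to $\mathcal E$ has, on this event, the density
$$\Lambda=\prod_{k\notin A}\prod_{n\le\tau_k}\frac{F_k(Y_{k,n})}{G_k(Y_{k,n})}$$
with respect to $P_G$. This density is integrable and does not depend on $T$, which gives (b). For $A=\emptyset$ and $G=\tilde F$, we have $\Lambda=p$ and $P_G(\mathcal A=\emptyset)=1$, which gives (a).

For (c), let $L_k(n)=\sum_{j\le n}\log(F_k(Y_{k,j})/G_k(Y_{k,j}))$. The variable
$$W=\sum_k\sup_{n\ge0}\big(L_k(n)-(1+\epsilon)d_kn\big)$$
is finite $P_F$-almost surely. This follows from the strong law if $d_k>0$, and from $L_k\equiv0$ if $d_k=0$. On $E_T$, the log-likelihood ratio at time $\rho_T$ is at most $(1-\epsilon^2)\log T+W$. Splitting according to whether this log-likelihood ratio exceeds $(1-\epsilon^2/2)\log T$,
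$$P_F(E_T)\le P_F\big(W>\tfrac{\epsilon^2}2\log T\big)+T^{1-\epsilon^2/2}P_G(E_T)\to0.\qquad∎$$

**Lemma 15.** *Let $P\in\mathcal F$ and $F\in\mathcal F^K$.*

*(a) On $[\mu(P),m)$, the function $\mathcal K(P,\cdot)$ is continuous and strictly increasing from $0$ to $\infty$.*

*(b) The function $g$ is continuous at $P$. If $\mu(P)\le0$, then $g(P)=0$. If $\mu(P)>0$, then $g(P)>0$, and for every $\epsilon>0$ there is $G\in\mathcal F$ with $\mu(G)<0$ and $\mathrm{KL}(P\|G)\le(1+\epsilon)g(P)$.*

*(c) For $n\ge1$,* $\ n\,g(\hat F_{k,n})-\log(n+1)\le\log Z_k(n)\le n\,g(\hat F_{k,n})$.

*(d) Almost surely, $\mathcal K(\hat F_{k,n},\theta)\to\mathcal K(F_k,\theta)$ for every $\theta<m$.*

*Proof.* (a) The function is finite, nonnegative and convex, and it vanishes only at $\mu(P)$. So it is continuous and strictly increasing. The constraint $\mu(G)\ge\theta$ forces $G(-1)\le(m-\theta)/(m+1)$. Since $P(-1)>0$, the limit at $m$ is infinite.

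(b) Near $P$, the mass at $-1$ is bounded away from zero. The maximum defining $g$ can then be restricted to a fixed compact subset of $[0,1)$, which gives continuity. If $\mu(P)\le0$, Jensen's inequality gives $g(P)=0$.

If $\mu(P)>0$, the objective has positive derivative at $0$ and tends to $-\infty$ at $1$. So $g(P)>0$, and the maximizer $\lambda$ satisfies $\mathbb E[X/(1+\lambda X)]=0$. Then $G_0(x)=P(x)/(1+\lambda x)$ is a distribution of mean zero with $\mathrm{KL}(P\|G_0)=g(P)$. Mix $G_0$ with a small mass at $-1$ to obtain $G$.

(c) The maximum over $\lambda$ of $\prod_j(1+\lambda Y_{k,j})$ is $\exp(ng(\hat F_{k,n}))$, which gives the upper bound. Write each factor as $(1-\lambda)+\lambda(1+Y_{k,j})$. The product is then a nonnegative combination of the functions $\lambda^j(1-\lambda)^{n-j}$. Each of these is at most $\binom nj^{-1}$ and has integral $\binom nj^{-1}/(n+1)$. This gives the lower bound.

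(d) Almost surely, $\hat F_{k,n}\to F_k$ and $\hat F_{k,n}\ll F_k$. The lower limit is at least $\mathcal K(F_k,\theta)$, by compactness and the joint lower semicontinuity of KL. For the upper limit, take a minimizer $G$ for $F_k$ and use $\mathrm{KL}(\hat F_{k,n}\|G)\to\mathrm{KL}(F_k\|G)$. ∎

## Appendix B. Proof of the Lower Bounds on the Number of Pulls (Proposition 6)

By Theorem 4 and (2), a uniformly good policy satisfies
$$P_Q(O)\le T^{-1+o(1)}\quad\text{for every losing }Q. \tag{10}$$
Lemma 5 and (2) then give, on every regular instance,
$$\mu^*\,\mathbb E[(T-\nu)\mathbf 1_{\mathcal A\ne\emptyset}]+R_T\le T^{o(1)}. \tag{11}$$

(a) By Lemma 15(a), there is $G_k$ with $\mu(G_k)>\mu^*$ and $\mathrm{KL}(F_k\|G_k)\le(1+\epsilon)\mathcal K(F_k,\mu^*)$. This divergence is finite, so $G_k\in\mathcal F$. Replacing $F_k$ by $G_k$ gives a regular instance $G$ whose only optimal arm is $k$. Let
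$$E_T=\{\nu>T/2,\ N_k(\nu)\le(1-\epsilon)\log T/\mathcal K(F_k,\mu^*)\}.$$
On $E_T$, the other arms are pulled at least $T/2-O(\log T)$ times. So (11) for $G$ gives $P_G(E_T)\le T^{-1+o(1)}$. Lemma 14(c), with $\rho_T=\nu$ and $\epsilon^2$ in place of $\epsilon$, gives $P_F(E_T)\to0$. Finally, (11) for $F$ gives $P_F(\mathcal A\ne\emptyset,\ \nu\le T/2)\to0$.

(b) By Lemma 15(b), there is a losing tuple $Q$ with $\mathrm{KL}(F_k\|Q_k)\le(1+\epsilon/2)g_k$ for all $k$. Here we take $Q_k=F_k$ when $\mu_k<0$. By (10) and Lemma 14(c) with $\rho_T=\sigma$,
$$P_F\Big(O,\ \sum_{k=1}^Kg_kN_k(\sigma)\le(1-\epsilon/2)\log T\Big)\to0.$$
On $\{\mathcal A=A\}$, the arms outside $A$ contribute at most $\sum_{k\notin A}g_k\tau_k$. This is finite and does not depend on $T$, so the claim follows. ∎

## Appendix C. The Performance of KL-UCB-CREDIT (Proposition 8)

### C.1 Reduction to a Good Event

Since $P_F(\mathcal A\ne\emptyset)=1-p$ and $\mu_k\ge-1$,
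$$\begin{aligned}
\mathrm{SReg}_T&=\mathbb E\Big[\mathbf 1_{\mathcal A\ne\emptyset}\Big(\mu^*(T-\nu)+\sum_k\Delta_kN_k(\nu)\Big)\Big]-\mathbb E\Big[\mathbf 1_{\mathcal A=\emptyset}\sum_k\mu_kN_k(\nu)\Big]\\
&\le\mu^*T\,P(\mathcal A\ne\emptyset,\tau\le T)+\mathbb E[\xi_T\mathbf 1_{\mathcal A\ne\emptyset}]\log T+T\,P(\mathcal A=\emptyset,O)+\sum_{k:\mu_k<0}\mathbb E\tau_k .
\end{aligned}$$
The first and third terms are bounded, by (1) and Proposition 7. The last term is finite.

Let $\mathcal G_T$ be the event that $U_k(n)\ge\mu_k$ for all $k$ and $n$. A sample of size $n$ has at most $(n+1)^{m+1}$ possible empirical distributions. Each such $P$ occurs with probability at most $e^{-n\mathrm{KL}(P\|F_k)}$ (Dembo and Zeitouni, 1998, Section 2.1). Hence
$$P(\mathcal G_T^c)\le K\sum_{n\ge1}(n+1)^{m+1}e^{-\ell(n)}\le K/T. \tag{12}$$
The events $\mathcal G_T$ increase with $T$, so almost surely they hold for all large $T$. Since $\xi_T\log T\le(m+1)T$, it suffices to prove
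$$\limsup_T\mathbb E[\xi_T\mathbf 1_{\mathcal G_T,\,\mathcal A\ne\emptyset}]\le C(F). \tag{13}$$

For an integer $d\ge1$, let $t_d=\nu\wedge\inf\{t:a(t)\ge d\}$. One round multiplies $Z$ by at most $m+1$, so
$$\log Z(t)\le\log T+d^2+\log(m+1)\quad\text{for }t\le t_d. \tag{14}$$
Fix an optimal arm $i$, and let $J=1+\max_{n\ge0}(-s_i(n))$. Then $P(J>d)=e^{-\gamma_id}$. Arm $i$ is available at every time $t$ with $t_J\le t<\nu$.

### C.2 An Integrable Bound

Let $\delta$ be the smallest positive difference between two of the numbers $0,\mu_1,\dots,\mu_K$. Let $V\ge1$ be the smallest integer such that, for all $k$ and all $n\ge V$,
$$\mu(\hat F_{k,n})\le\mu_k+\delta/2\quad\text{and}\quad g(\hat F_{k,n})\ge g_k/2.$$
By Lemma 15(b) and Hoeffding's inequality, $V$ has an exponential tail.

Pinsker's inequality gives $U_k(n)\le\mu(\hat F_{k,n})+(m+1)\sqrt{\ell(n)/(2n)}$. So, for a suitable $c$, we have $U_k(n)<\mu_k+\delta$ for all $n\ge n_0:=V+\lceil c\log T\rceil$. On $\mathcal G_T$, an arm that has been pulled $n_0$ times is therefore never chosen while an arm of larger mean is available.

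We now work on $\mathcal G_T\cap\{\mathcal A\ne\emptyset\}$. The arms of $\mathcal A$ almost surely have positive mean, and they are always available. So an arm with $\mu_k\le0$ has $N_k(\nu)\le n_0$. By Lemma 15(c), it also has $\log Z_k(N_k(t))\ge-n_0$ for $t\le\nu$. For an arm with $\mu_k>0$, the same lemma gives, for all $n$,
$$\log Z_k(n)\ge g_k(n-V)/2-\log(n+1)\ge g_kn/4-cV.$$
Inserting these bounds in (14), and using $t_d=\sum_kN_k(t_d)$, we obtain
$$t_d\le c\,(\log T+d^2+V)\quad\text{for all }d\ge1. \tag{15}$$
From time $t_J$ on, arm $i$ is available. So every suboptimal arm has $N_k(\nu)\le\max(t_J,n_0)$. Therefore
$$\xi_T\mathbf 1_{\mathcal G_T,\,\mathcal A\ne\emptyset}\le c\,(1+J^2+V). \tag{16}$$
The right side is integrable and does not depend on $T$.

### C.3 An Almost Sure Bound

Fix a realization of all the rewards, outside a null set, with $\mathcal A=A\ne\emptyset$. Let $T\to\infty$, so that $\mathcal G_T$ holds eventually. The error terms below may depend on the realization.

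For $\theta\in(\mu_k,m)$, let
$$n_k^-(\theta)=\min\{n:U_k(n)<\theta\},\qquad n_k^+(\theta)=1+\max\{n:U_k(n)\ge\theta\}.$$
For $n\ge1$, the inequality $U_k(n)\ge\theta$ is equivalent to
$$n\,\mathcal K(\hat F_{k,n},\theta)-(m+3)\log(n+1)\le\log T.$$
The left side is finite, does not depend on $T$, and is $n\mathcal K(F_k,\theta)+o(n)$ by Lemma 15(d). Hence
$$n_k^\pm(\theta)/\log T\to1/\mathcal K(F_k,\theta). \tag{17}$$
By Lemma 15(b,c), $\log Z_k(n)=g_kn+o(n)$. By (15), $t_J=O(\log T)$. Together with (14), this gives, uniformly in $t\le t_J$,
$$\sum_kg_kN_k(t)=\log Z(t)+o(\log T)\le(1+o(1))\log T. \tag{18}$$

*Pulls up to time $t_1$.* For $k\notin A$, we have $N_k(t_1)\le\tau_k<\infty$. Now let $k\in A$ and $\theta\in(\max_{j\in A}\mu_j,\theta_A)$. Suppose that $N_k(t_1)>n_k^+(\theta)$. Then arm $k$ was chosen at some time $t<t_1$ with an index below $\theta$. All arms of $A$ were available, so $N_j(t)\ge n_j^-(\theta)$ for all $j\in A$. By (17),
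$$\sum_jg_jN_j(t)\ge\Big(\sum_{j\in A}\frac{g_j}{\mathcal K(F_j,\theta)}-o(1)\Big)\log T.$$
The sum in parentheses exceeds $1$, so this contradicts (18) for large $T$. Letting $\theta\uparrow\theta_A$, we get
$$\limsup_TN_k(t_1)/\log T\le1/\mathcal K(F_k,\theta_A).$$

*Pulls between $t_1$ and $t_J$.* If $\mu_k\le0$, then $N_k(t_J)$ is at most the hitting time of $-b_k-J+1$ by $s_k$. This time is finite and does not depend on $T$. If $t_1<t_J$, then $\log Z(t_1)\ge\log T$, and (18) gives
$$\sum_kg_k\big(N_k(t_J)-N_k(t_1)\big)=o(\log T).$$
In all cases, $N_k(t_J)=N_k(t_1)+o(\log T)$ for every $k$.

*Pulls after $t_J$.* Arm $i$ is available and has index at least $\mu^*$. So each suboptimal arm satisfies $N_k(\nu)\le\max(N_k(t_J),n_k^+(\mu^*))$.

Combining the three periods with (17), we obtain $\limsup_TN_k(\nu)/\log T\le1/\mathcal K(F_k,\theta_{A,k})$ for each suboptimal $k$. Hence $\limsup_T\xi_T\le C_A$. By (16), the reverse Fatou lemma applies and gives (13). ∎

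## Appendix D. Proofs of Propositions 12 and 13

### D.1 Proof of Proposition 12

We use only the following features of EXPLOIT-UCB-DOUBLE (Riou et al., Algorithm 2 of the arXiv version). Phase $0$ starts at time $0$, and phase $j\ge1$ starts when the budget first exceeds $jnB^2$. In a phase that starts with budget $\beta$, an arm is eligible if its cumulative reward within the phase is at least $1-\beta/K$. The policy pulls an eligible arm whenever there is one.

Let $\eta=\epsilon/B^2$. Let all arms of $Q$ be supported on $\{-1,1\}$, with $Q_k(1)=e^{-\eta}Q_k(-1)$. Under $Q$, the budget is a random walk with negative drift, whatever the policy. Let $E$ be the event that the first $B-1$ rewards are $-1$, that the budget then reaches $nB^2+1$, and that $\tau\le T$. The gambler's ruin formula and the bound $P_Q(\tau>T)\le\mathbb E_Q\nu/T$ give, for large $T$,
$$P_Q(E)\ge2^{-B}\frac{e^\eta-1}{e^{\eta(nB^2+1)}-1}-\frac{c'}T\ge cT^{-\epsilon}.$$

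On $E$, some arm $i$ has used up its share after $B-1$ rounds. Suppose that it is never pulled again. Then it is eligible throughout every phase $j\ge1$. In such a phase each other arm loses at most $\beta/K$, so the budget stays at least $\beta/K>0$. This contradicts $\tau\le T$. Hence $E\subseteq O$.

By Theorem 4 and (2), $\max_k\mathrm{SReg}_T(F^k)\ge cT^{1-\epsilon}$ for large $T$. One of the $K$ instances attains this maximum for infinitely many $T$. ∎

### D.2 Proof of Proposition 13

Let $r=\lceil\log^2T\rceil$, with $T$ large. Let $E=\{t_1>r\}\in\mathcal H_r$, where $t_1$ refers to $\pi^*$ as in Appendix C. The policy $\pi'$ follows $\pi^*$, except that on $E$ it draws one arm uniformly at time $r$ and plays only that arm afterwards.

If the drawn arm $i$ is optimal, the expected further reward is at least $\mu^*(1-e^{-\gamma_i})(T-r)$. In any case the further reward is at least $-(B+mr)$. So the expected reward of $\pi'$ on $E$ after time $r$ is at least $cTP_F(E)$ for large $T$.

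The corresponding quantity for $\pi^*$ is $\mathbb E_F[\mathbf 1_E\sum_k\mu_k(N_k(\nu)-N_k(r))]$, which is at most
$$mT\big(P_F(E,\ \mathcal A\ne\emptyset)+P_F(\mathcal A=\emptyset,\ O)\big)+m\sum_{k:\mu_k>0}\mathbb E_F[\tau_k\mathbf 1_{\mathcal A=\emptyset}].$$
The first probability is $O(1/T)$, by (12), (15) and the exponential tail of $V$. The second is at most $1/T$, by Proposition 7. The sum is finite, by Lemma 14(a) and Wald's identity. Therefore
$$\mathrm{Rew}_T(\pi',F)-\mathrm{Rew}_T(\pi^*,F)\ge cTP_F(E)-O(1).$$

Now suppose that $\mu_k=0$ and $b_k\ge1$. Optional stopping gives
$$b_k=\mathbb E[b_k+s_k(\tau_k\wedge r)]\le(b_k+mr)P_F(\tau_k>r).$$
By (1), the event $E$ contains $\{\mathcal A=\emptyset,\ \tau_k>r,\ a(\nu)=0\}$, where $a(\nu)$ refers to $\pi^*$. By independence of the arms and Proposition 7,
$$P_F(E)\ge\frac{p\,b_k}{b_k+mr}-\frac1T\ge\frac c{\log^2T}$$
for large $T$. ∎
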